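\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\lo}[1]{\underline{#1}}
\newcommand{\up}[1]{\overline{#1}}

\title{\bf On establishing Lorenz dominance between finite populations under complex sampling designs and a tail shape constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when survey data can establish, rather than fail to reject, that one finite population Lorenz dominates another on the whole unit interval. Incomes are generated by continuous {\em i.i.d.} superpopulation models with finite mean, whose tail probabilities are concave on a log-log scale. In this model, dominance of the superpopulations can never be established. Dominance of the finite populations can. A test is constructed whose level is guaranteed at every sample size, for a class of stratified and two-stage designs with a known lower bound on the inclusion probabilities. Its power is studied for independent populations of comparable size. $(i)$ If the inclusion probabilities stay away from $0$ and $1$, an explicit condition is necessary for any test to succeed, and sufficient for this one. $(ii)$ If they are of a common order and the sampling fraction vanishes, with sample size at least a power of the population size, the necessary and the sufficient conditions differ by a polylogarithmic factor in the sample size. $(iii)$ For power tails, the exact order of the required sample size is found, together with its reduction when the tails are oversampled.
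\end{abstract}

\section{Introduction}
\label{sec:intro}

Comparing Lorenz curves is one of the main uses of income and wealth surveys. If one curve lies nowhere below another, then all relative inequality indices that respect the principle of transfers agree on the ranking; cf.\ \cite{atkinson}. Inference under complex designs has been developed in \cite{zheng}, \cite{bhatta} and, for probability proportional to size ($\pi${\em ps}) designs, by Conti {\em et al.}\ \cite{conti}. The latter paper is the starting point of the present one. For a user who only has the weights of the sampled units, it provides a Gaussian limit, a resampling scheme based on pseudo-populations, a fixed-width confidence band, and a test for Lorenz dominance.

In that test, as in \cite{barrett} and \cite{sunbeare}, dominance is the null hypothesis. The data can refute it, but cannot confirm it. Nor can a fixed-width band for the difference of two Lorenz curves lie above the axis, since the difference vanishes at both ends. The natural remedy is to take non-dominance as the null, as done for stochastic dominance in \cite{kaur} and \cite{dd}. Davidson and Duclos \cite{dd} observe, however, that for continuous distributions this null cannot be rejected over the whole support. They therefore settle for {\em restricted} dominance, which leaves out the tails. The unanimity of inequality indices is then lost. Moreover, Schluter and Trede \cite{st} report that sample Lorenz curves often cross precisely in the tails, and propose asymptotic tail comparisons under a domain of attraction assumption.

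The framework of \cite{conti} contains two Lorenz curves: that of the superpopulation, and that of the finite population actually surveyed. For dominance the distinction is decisive. The first curve requires extrapolating the tails indefinitely. The second only requires reaching the tail probability $1/N$, where $N$ is the population size. We assume that tail probabilities are concave on a log-log scale. This holds for the lognormal, Pareto, gamma, Weibull, Singh--Maddala, Dagum and GB2 models, and it allows infinite variance, in which case the Lorenz process has no root-$n$ limit even for {\em i.i.d.} data \cite{bearekaji}. Under this constraint we obtain the following results.
\begin{itemize}
\item[1.] For superpopulation dominance, no test has power above its level. For finite population dominance there is a test with guaranteed level at all sample sizes. It uses the sample weights, the population sizes, a lower bound on the inclusion probabilities and an upper bound on the number of units taken from a cluster. It needs neither joint inclusion probabilities nor stratum or cluster identifiers.
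\item[2.] Let the two populations be independent and of comparable size, with inclusion probabilities bounded away from $0$ and $1$. Then dominance can be established if and only if the superpopulation curves are strictly ordered and an explicit tail condition holds, and the proposed test succeeds in all such cases. For lognormal, gamma, Weibull and GB2 models, this happens exactly when the finite populations are Lorenz ordered with probability tending to one.
\item[3.] Vanishing sampling fractions can be enough. For power tails with exponents $a_1>a_2$, and inclusion probabilities growing like the $\beta$th power of income ($0\le\beta<a_2$), the upper tail requires exactly that the sample size $n$ satisfy $n/N^{(a_2-\beta)/a_1}\to\infty$. The lower tail imposes a similar requirement.
\end{itemize}

The shape constraint is a tail version of the bi-log-concavity of D\"umbgen, Kolesnyk and Wilke \cite{dkw}, imposed on log-income; see also \cite{laha}. The device of extending a confidence band along chords is theirs, as is the discovery that it yields honest bounds for moments from {\em i.i.d.} data. The contamination argument in Section \ref{sec:negative} is that of Bahadur and Savage \cite{bs}. What appears to be new is that unrestricted dominance can be established for finite populations, and the determination of when this is possible.

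The plan is the following. Section \ref{sec:problem} contains the model and the assumptions, and Section \ref{sec:negative} two negative results. A confidence band for the finite population Lorenz curve is built in Section \ref{sec:band}. The test and the main results are in Section \ref{sec:test}. Section \ref{sec:power} deals with power tails and oversampling, and Section \ref{sec:examples} with examples and limitations. All proofs are in the Appendix.

\section{The problem}
\label{sec:problem}

\subsection{Superpopulation model}

Unit $i$ of a population of size $N$ has income $Y_i>0$ and design variables $Z_i$. Denote by $F$, $Q$ and $\mu$ the distribution function, quantile function and mean of $Y_i$, and by $Q_N$ and $\up Y_N$ the quantile function and mean of $Y_1,\dots,Y_N$. The two Lorenz curves are
\[
L(p)=\frac1\mu\int_0^pQ(u)\,du,\qquad L_N(p)=\frac1{\up Y_N}\int_0^pQ_N(u)\,du .
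\]
The upper and lower tails are indexed by a sign $\sigma\in\{+,-\}$, identified with $\pm1$, and are described by
\[
q^+(t)=\log Q(1-e^{-t}),\qquad q^-(t)=-\log Q(e^{-t}),\qquad t>0 .
\]
Fix a known $t_0>0$. Let $\cF$ be the class of distributions on $(0,\infty)$ such that $\mu<\infty$, $Q$ is continuous and strictly increasing, and {\em $q^+$ and $q^-$ are concave on $[t_0,\infty)$}. The right derivative $\dot q^\sigma$ is then positive and non-increasing on $(t_0,\infty)$. It is the reciprocal of the local Pareto exponent.

Concavity says that $\log(1-F(y))$ and $\log F(y)$ are concave functions of $\log y$ in the respective tails. It holds whenever log-income has a log-concave density \cite{bagnoli}, which is the case for all the families named in the Introduction. If $t_0>\log2$, no shape is imposed on the centre of the distribution.

\subsection{Sampling design}

Let $D_i$ be the sample membership indicator of unit $i$. Write $E_P$ for expectation under the design, given the population, and $\pi_i=E_P[D_i]$. We require, for some integer $m\ge1$, that
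\begin{equation}
E_P\exp\Big(\sum_i\theta_iD_i\Big)\le\exp\Big\{\frac1m\sum_i\pi_i(e^{m\theta_i}-1)\Big\}
\quad\text{if all $\theta_i\ge0$ or all $\theta_i\le0$.}
\label{eq:design}
\end{equation}

\begin{proposition}
\label{prop:designs}
Inequality \eqref{eq:design} holds in the following cases.
\begin{itemize}
\item[(i)] The $D_i$ are negatively associated, and $m=1$.
\item[(ii)] Clusters are selected by a negatively associated design. At most $m$ units are then drawn from each selected cluster, independently across clusters, by designs that do not depend on the outcome of the first stage.
\item[(iii)] Strata are sampled independently, and each satisfies \eqref{eq:design} with a constant at most $m$.
\end{itemize}
\end{proposition}

Simple random, rejective, Sampford and Pareto sampling are negatively associated \cite{bj}; for the last one, $\pi_i$ means the true inclusion probability. With such a first stage, Proposition \ref{prop:designs} covers stratified two-stage surveys like the Italian Survey on Household Income and Wealth, which motivates \cite{conti}.

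\subsection{Assumptions}

The finite sample results use the following conditions.
\begin{itemize}
\item[A1.] The pairs $(Y_i,Z_i)$ are {\em i.i.d.}, and the design depends on the population only through $Z_1,\dots,Z_N$. The dependence between $Y_i$ and $Z_i$ is arbitrary.
\item[A2.] $F\in\cF$.
\item[A3.] For known $m$ and $\pi_0>0$, and all values of the design variables, \eqref{eq:design} holds and $\pi_i\ge\pi_0$ for every $i$.
\end{itemize}
The number $\nu=N\pi_0/m\le N$ acts as a guaranteed sample size.

Two populations are distinguished by a suffix $h=1,2$. The event to be established is
\[
\cD=\{L_{N_1,1}(p)\ge L_{N_2,2}(p)\ \text{for all }0\le p\le1\}.
\]
A test either declares dominance or makes no claim. It has {\em level} $\alpha$ if
\[
\PP(\text{dominance is declared and $\cD$ fails})\le\alpha
\]
for all superpopulations satisfying A1 and A2. Here $\PP$ refers to both the generation of the populations and the selection of the samples. We say that dominance {\em can be established} for given superpopulations if, for every $\alpha\in(0,1)$, there are tests of level $\alpha$ whose probability of declaring dominance has lower limit at least $1-\alpha$ as the populations grow. Our negative results hold even for tests that use the design variables of all population units.

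The asymptotic results use the conditions below, where $c\in(0,1)$ is a constant.
\begin{itemize}
\item[B1.] The two populations, with their samples, are independent and satisfy A1--A3, with $F_1,F_2$ fixed. The size $N_1=N$ runs through all large integers, and $c\le N_2/N\le1/c$. For a sequence $n=n(N)$ with $N^c\le n\le N$, we have $\pi_{0,h}\ge cn/N$ and $m_h\le1/c$.
\item[B2.] $\pi_{h,i}\le\min\{n/(cN),\,1-c\}$ for all $h$ and $i$.
\end{itemize}
Under B1 and B2, both expected sample sizes are of order $n$.

\section{Two negative results}
\label{sec:negative}

Neither the finiteness of the populations nor a restriction on the tails can be dispensed with.

\begin{proposition}
\label{prop:negative}
Fix the population sizes and the designs, and assume A1.
\begin{itemize}
\item[(i)] Suppose a test declares dominance with probability at most $\alpha$ whenever $F_1,F_2\in\cF$ and $L_1(p)<L_2(p)$ for some $p$. Then it does so for all $F_1,F_2\in\cF$.
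\item[(ii)] Let the first design have fixed size $n_1$, with $1\le n_1<N_1$. Starting from any two superpopulations, multiply each income of the first by $B$, independently with probability $1/N_1$. Suppose that, for every $B>1$, a test wrongly declares $\cD$ with probability at most $\alpha$ in the resulting model. Then in the original model it declares dominance with probability at most
\[
\alpha\big/\big\{(1-1/N_1)^{n_1}-(1-1/N_1)^{N_1}\big\}.
\]
\end{itemize}
\end{proposition}

If $n_1/N_1\to f<1$, the denominator tends to $e^{-f}-e^{-1}>0$. Hence dominance could never be established if $\cF$ were replaced by a class closed under these mixtures. Examples are the distributions with smooth positive density and finite moments of a given order, and those with regularly varying tails.

\section{Construction of the confidence band}
\label{sec:band}

We consider one population, and build two pseudo-populations that bracket its ordered incomes.

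\subsection{Bounds for the superpopulation quantiles}

Fix $\alpha\in(0,1)$, put $x=\log(40/\alpha)$, and define
\[
\omega(z)=1+\sqrt{8(z+1)\{x+2\log(z+1)\}}+2\{x+2\log(z+1)\},\qquad w(t)=\frac{\omega(\nu e^{-t})}{\nu}.
\]
The Horvitz--Thompson estimator of the tail probability is
\[
\widehat S^\sigma(z)=\frac1N\sum_{i=1}^N\frac{D_i}{\pi_i}\,I(\sigma\log Y_i>z).
\]
It gives the preliminary bounds
\begin{align*}
l^\sigma(t)&=\inf\big\{z:\ \widehat S^\sigma(z)\le\min\big(e^{-t}+w(t),\,(t+1)^2e^{x+1-t}\big)\big\},\\
r^\sigma(t)&=\sup\big\{z:\ \widehat S^\sigma(z)\ge e^{-t}-w(t)\big\}.
\end{align*}
The second term in the minimum lets $l^\sigma$ profit from oversampling. The bound $r^\sigma$ is infinite far in the tail, and there it is replaced by the extension of a chord. Omitting $\sigma$, put
\begin{equation}
\lo q(t)=\sup_{0<s\le t}l(s),\qquad
\up q(t)=\min\Big\{\inf_{s\ge t}r(s),\ \inf_{t_0\le s<s'}\Big[r(s')+(t-s')_+\frac{r(s')-l(s)}{s'-s}\Big]\Big\},
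\label{eq:env}
\end{equation}
with $\sup\emptyset=-\infty$ and $0\cdot\infty=0$.

\subsection{Bounding pseudo-populations}

For $k=1,\dots,N$, let $\lo t_k$ and $\up t_k$ be the smallest and the largest $t\in[0,\log N+x]$ such that $|k-Ne^{-t}|\le\omega(Ne^{-t})$. Define
\begin{align*}
\lo y_k&=\exp\{-\up q^{\,-}(\up t_k)\},&\up y_k&=\exp\{-\lo q^{-}(\lo t_k)\},&&k\le N/2,\\
\lo y_k&=\exp\{\lo q^{+}(\lo t_{N+1-k})\},&\up y_k&=\exp\{\up q^{\,+}(\up t_{N+1-k})\},&&k>N/2 .
\end{align*}
Put $\lo Q(p)=\lo y_{\lceil Np\rceil}$ and $\up Q(p)=\up y_{\lceil Np\rceil}$. The band is
\begin{equation}
\lo L(p)=\left(1+\frac{\int_p^1\up Q}{\int_0^p\lo Q}\right)^{-1},\qquad
\up L(p)=\left(1+\frac{\int_p^1\lo Q}{\int_0^p\up Q}\right)^{-1},\qquad0<p<1 .
\label{eq:band}
\end{equation}
If an undefined expression such as $\infty-\infty$ is met, the band is taken to be $[0,1]$.

\begin{proposition}
\label{prop:band}
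Assume A1--A3, and let $Y_{(1)}\le\dots\le Y_{(N)}$ be the ordered incomes. For every $N$, with probability at least $1-\alpha/2$,
\[
\lo y_k\le Y_{(k)}\le\up y_k\ \text{ for all }k,\qquad\lo L(p)\le L_N(p)\le\up L(p)\ \text{ for all }0<p<1 .
\]
\end{proposition}

\section{Testing for Lorenz dominance}
\label{sec:test}

The test computes \eqref{eq:band} for each population, and
\begin{equation}
\text{declares dominance if }\ \lo L_1(p)\ge\up L_2(p)\ \text{ for all }0<p<1 .
\label{eq:test}
\end{equation}
Proposition \ref{prop:band} and the union bound give its level. No independence between the two surveys is needed for this.

\begin{corollary}
Under A1--A3, the test \eqref{eq:test} has level $\alpha$ for all population and sample sizes.
\end{corollary}

To describe its power, let $\tilde q_h^\sigma=q_h^\sigma-\sigma\log\mu_h$ be the tail functions of income divided by its mean. For $t>t_0$ define
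\begin{equation}
\delta^\sigma(t)=\tilde q_2^\sigma(t)-\tilde q_1^\sigma(t),\qquad
H^\sigma(t)=t+\frac{\delta^\sigma(t)}{\dot q_1^\sigma(t)},\qquad H=\min(H^+,H^-).
\label{eq:H}
\end{equation}
Thus $H^\sigma(t)$ is the point where the tangent to $\tilde q_1^\sigma$ at $t$ reaches the height $\tilde q_2^\sigma(t)$. A sample of size $n$ reveals the two tails up to about $t=\log n$. In the least favourable continuation, the first tail follows its tangent and the second stops growing. They then meet at $H^\sigma(\log n)$, while the populations extend to about $\log N$. The relevant conditions are the following.
\begin{itemize}
\item[C1.] $L_1(p)>L_2(p)$ for all $0<p<1$.
\item[C2.] $H(t)-t\to\infty$ as $t\to\infty$.
\end{itemize}

The main result concerns the regime of \cite{conti}, where the sampling fraction does not vanish.

\begin{proposition}
\label{prop:main}
Assume B1, B2 and $\liminf n/N>0$. Then dominance can be established if and only if C1 and C2 hold. In that case, for every $\alpha$, the test \eqref{eq:test} declares dominance with probability at least $1-\alpha$ for all large $N$.
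\end{proposition}

Under a mild further condition, the sample can establish dominance whenever a census could.

\begin{corollary}
\label{cor:census}
In the setting of Proposition \ref{prop:main}, suppose that $\dot q_1^\sigma(t+1)/\dot q_1^\sigma(t)\to1$ as $t\to\infty$, for both $\sigma$. Then dominance can be established if and only if $\PP(\cD)\to1$.
\end{corollary}

The condition holds for lognormal, gamma, Weibull and GB2 distributions. For these, each $\dot q^\sigma(t)$ is asymptotically a constant multiple of $1$, $t^{-1/2}$ or $t^{-1}$.

Proposition \ref{prop:main} is a special case of the next result, which allows $n/N\to0$.

\begin{proposition}
\label{prop:general}
Assume B1.
\begin{itemize}
\item[(i)] If B2 holds and dominance can be established, then C1 and C2 hold and
\begin{equation}
H\big(\log(2n/c^2)\big)-\log N\to\infty .
\label{eq:nec}
\end{equation}
\item[(ii)] Suppose that C1 and C2 hold and that, for every $\eta>0$,
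\begin{equation}
H\Big(\log\frac{\eta\,n}{\log^3(eN/n)}\Big)-\log N\to\infty .
\label{eq:suf}
\end{equation}
Then, for every $\alpha$, the test \eqref{eq:test} declares dominance with probability at least $1-\alpha$ for all large $N$.
\end{itemize}
\end{proposition}

Conditions \eqref{eq:nec} and \eqref{eq:suf} differ, apart from constants, by a factor $\log^3(eN/n)$ in the sample size.

\section{Power tails and oversampling}
\label{sec:power}

For power tails the logarithmic factor disappears. We can also treat $\pi${\em ps} designs whose size measure is a good proxy of a power of income, including those with take-all units.
\begin{itemize}
\item[P1.] For both $h$ and $\sigma$, $\dot q_h^\sigma(t)=1/a_h^\sigma+O(e^{-\epsilon t})$ for some $\epsilon>0$, with $0<a_2^\sigma<a_1^\sigma<\infty$.
\item[P2.] For constants $0\le\beta^\sigma<a_2^\sigma$, almost surely and for all $i$,
\[
c\le\frac{\pi_{2,i}}{\min\big\{1,\ (n/N)\max\big(Y_{2,i}^{\beta^+},\,Y_{2,i}^{-\beta^-}\big)\big\}}\le\frac1c .
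\]
\end{itemize}
The expansion in P1 holds throughout the GB2 family, which includes the Singh--Maddala and Dagum distributions \cite{kk}. Under P2 the expected size of the second sample is still of order $n$. The case $\beta^+=\beta^-=0$ means no oversampling.

\begin{proposition}
\label{prop:power}
Assume B1, C1, P1 and P2, and let
\[
\kappa=\max_\sigma\frac{a_2^\sigma-\beta^\sigma}{a_1^\sigma}.
\]
Then dominance can be established if and only if $n/N^\kappa\to\infty$. In that case it is established by the test \eqref{eq:test}.
\end{proposition}

The test does not use the values of $a_h^\sigma$ or $\beta^\sigma$. Only the oversampling of the {\em more unequal} population affects the threshold, because its extreme incomes have to be observed, whereas those of the other population can be bounded by extrapolation.

\section{Examples and limitations}
\label{sec:examples}

Let $n=N^\theta$. In each row of Table \ref{tab:examples}, dominance can be established if $\theta>\theta^*$ and cannot if $\theta<\theta^*$.

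\begin{table}[htbp]
\centering
\caption{Critical exponent of the sample size, under B1}
\label{tab:examples}
\smallskip
\begin{tabular}{|l|c|c|}
\hline
Superpopulations & Design & $\theta^*$\\
\hline\hline
Lognormal, with standard deviations of log-income $\lambda_1<\lambda_2$ & B2 & $\lambda_1/(2\lambda_2-\lambda_1)$\\
Pareto, with exponents $a_1>a_2>1$ & B2 & $a_2/a_1$\\
GB2, satisfying C1 and P1 & P2 & $\kappa$\\
\hline
\end{tabular}
\end{table}

The first two rows follow from Proposition \ref{prop:general}; in both, C1 is classical \cite{kk}. For the lognormal, $q_h^\sigma(t)\sim\lambda_h\sqrt{2t}$ and $\dot q_h^\sigma(t)\sim\lambda_h/\sqrt{2t}$, so that $H(t)\sim(2\lambda_2/\lambda_1-1)t$. For the Pareto, $H^+(t)=(a_1/a_2)t+O(1)$, while $H^-(t)$ grows like $e^t$.

To see the effect of the design, take power tails and $n=\sqrt N$. With equal probabilities, the upper tail requires $a_1^+>2a_2^+$. With $\beta^+=1$ it requires $a_1^+>2(a_2^+-1)$, which holds for every $a_1^+>a_2^+$ when $a_2^+\le2$. The lower tail has to be checked separately.

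The results have some limitations. The constants in the band are conservative, the power statements are asymptotic, and no simulation has been carried out. The weights must be the design weights, so nonresponse and calibration are not covered. Finally, the shape constraint cannot be checked beyond the range of the data, and tax records suggest that the local Pareto exponent is not always monotone \cite{bfp}. The level is easily protected against bounded departures. Suppose that, for $t_0\le s<s'<t$, the slope of $q^\sigma$ over $[s',t]$ is at most a known multiple of its slope over $[s,s']$. Then Proposition \ref{prop:band} holds, with the same proof, once the slope in \eqref{eq:env} is multiplied by that factor.

\section*{Appendix}

Put $V_i^+=1-F(Y_i)$, $V_i^-=F(Y_i)$ and $E_i^\sigma=-\log V_i^\sigma$. For each $\sigma$, the $E_i^\sigma$ are {\em i.i.d.} standard exponential, and $\sigma\log Y_i=q^\sigma(E_i^\sigma)$. We write $T=\log N$, $\tau=\log n$ and $J=\log\nu$. The letters $C$ and $\epsilon$ denote positive constants that do not depend on $N$ and may change from line to line. The sign $\sigma$ is omitted when it is fixed.

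For $F\in\cF$ let $\gamma=\lim_{t\to\infty}\dot q^+(t)$. Since $\mu=\int_0^\infty e^{q^+(t)-t}dt$ is finite, $\gamma<1$. We fix $\gamma'\in(\gamma,1)$, so that $q^+(t)\le C+\gamma't$.

\begin{proof}[{\bf Proof of Proposition \ref{prop:designs}}]
Part (i) is part (ii) with clusters of one unit. For (ii), let $I_k$ be the indicator of cluster $k$ and $p_k=E_P[I_k]$. Let $s_k$ be the second stage sample, and $\varphi_k=E_P\exp(\sum_{i\in s_k}\theta_i)$. All the $\varphi_k$ lie on the same side of $1$, so negative association \cite{jdp} gives
\[
E_P\exp\Big(\sum_i\theta_iD_i\Big)=E_P\prod_k\varphi_k^{I_k}\le\prod_k\{1+p_k(\varphi_k-1)\}\le\exp\Big\{\sum_kp_k(\varphi_k-1)\Big\}.
\]
Pad the sum over $s_k$ with zeros to obtain $m$ terms. Jensen's inequality gives $\exp(\sum_{s_k}\theta_i)-1\le m^{-1}\sum_{s_k}(e^{m\theta_i}-1)$, and taking expectations proves \eqref{eq:design}. Part (iii) holds because $(e^{m\theta}-1)/m$ is non-decreasing in $m$ for every real $\theta$.
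\end{proof}

\subsection*{Changing a tail}

For $F\in\cF$, a sign $\sigma$ and a large $t$, replace $q^\sigma$ on $(t,\infty)$ by the line through $(t,q^\sigma(t))$ with slope $d\in(0,\dot q^\sigma(t)]$. The new distribution belongs to $\cF$: concavity is kept, the other tail is not affected, and $\dot q^+(t)<\gamma'$ keeps the mean finite. We speak of {\em straightening} at $t$ if $d=\dot q^\sigma(t)$, and of {\em flattening} at $t$ if $d=\min\{\dot q^\sigma(t),1/N\}$.

If $Q'$ is the new quantile function, give unit $i$ the income $Y_i'=Q'(F(Y_i))$ and keep $Z_i$ and $D_i$. The altered population satisfies A1 and A2, with the same design, and only units with $E_i^\sigma>t$ are changed. For these units, $Y_i$ and $Y_i'$ are at most $Ce^{\gamma'E_i^\sigma}$, so $\EE|Y_i'-Y_i|\le Ce^{-(1-\gamma')t}$. Also $\up Y_N-\mu=O_p(N^{-\epsilon})$, because $Y_i$ has a moment of order greater than one \cite{vbe}. Therefore the altered mean satisfies
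\begin{equation}
\log(\up Y_N'/\mu)=O_p(n^{-\epsilon})\qquad\text{if }t\ge\tau .
\label{eq:mean}
\end{equation}

Suppose that, on an event $A$, no sampled unit is changed and the altered populations violate $\cD$. On $A$ a test sees the same data in both models. If it has level $\alpha$, then in the original model
\begin{equation}
\PP(\text{dominance is declared})\le1-\PP(A)+\alpha .
\label{eq:subst}
\end{equation}
So dominance cannot be established if $\PP(A)$ stays away from zero along a subsequence. To detect violations we compare the slopes of the Lorenz curves at $0$ and $1$. This shows that $\cD$ implies
\begin{equation}
\max_i\,\sigma\log(Y_{1,i}/\up Y_{N_1,1})\le\max_i\,\sigma\log(Y_{2,i}/\up Y_{N_2,2})\qquad\text{for both }\sigma .
\label{eq:extremes}
\end{equation}

\begin{proof}[{\bf Proof of Proposition \ref{prop:negative}}]
(i) Straighten the upper tail of $F_1$ at $t$, and continue that of $F_2$ from $t$ with slope $\min\{\dot q_2^+(t),\dot q_1^+(t)/2\}$. Then $Q_1'(p)/Q_2'(p)\to\infty$ as $p\to1$, so the first altered Lorenz curve is below the second near $1$. The probability that some unit is changed is at most $(N_1+N_2)e^{-t}$. Let $t\to\infty$.

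(ii) Let $A$ be the event that some income is multiplied, but no sampled income is. Given the original populations and samples, $A$ has probability $(1-1/N_1)^{n_1}-(1-1/N_1)^{N_1}$. On $A$ the data are unchanged. Also, the ratio of the minimum to the mean in the first population tends to $0$ as $B\to\infty$, so \eqref{eq:extremes} eventually fails. Fatou's lemma gives $\PP(A)\,\PP(\text{dominance is declared})\le\alpha$.
\end{proof}

\subsection*{Coverage and accuracy of the band}

\begin{lemma}
\label{lem:exp}
Assume A1 and \eqref{eq:design}. Let $G$ be a Borel set with $u=\PP(Y_i\in G)>0$. Suppose that, almost surely, $\pi_i\ge\pi_*>0$ whenever $Y_i\in G$. Put $\nu_*=N\pi_*/m$ and $W=N^{-1}\sum_iD_i\pi_i^{-1}I(Y_i\in G)$. Then, for $z>0$,
\[
\PP\big(\nu_*|W-u|>\sqrt{8\nu_*uz}+2z\big)\le2e^{-z},\qquad\PP(W<u/2)\le e^{-\nu_*u/32}.
\]
\end{lemma}

\begin{proof}
Let $|\theta|\le1/2$ and $I_i=I(Y_i\in G)$. By convexity, $e^{sv}-1\le s(e^v-1)$ for $s\in[0,1]$ and real $v$. Hence \eqref{eq:design}, with $\theta_i=\theta I_i\pi_*/(m\pi_i)$, gives
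\[
E_Pe^{\theta\nu_*W}\le\exp\Big\{\frac{\pi_*}m(e^\theta-1)\sum_iI_i\Big\}.
\]
Now $\sum_iI_i$ is binomial. Using the same convexity inequality with $s=\pi_*/m$,
\[
\log\EE e^{\theta\nu_*W}\le\nu_*u\{\exp(e^\theta-1)-1\}\le\nu_*u(\theta+2\theta^2).
\]
For the last step, the power series of $\exp(e^\theta-1)-1-\theta$ starts at order two, has non-negative coefficients, and sums to less than $1/2$ at $\theta=1/2$. The two claims follow from Markov's inequality, with $|\theta|=\min\{\sqrt{z/(2\nu_*u)},1/2\}$ and with $\theta=-1/8$.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:band}}]
Let $W^\sigma(u)=N^{-1}\sum_iD_i\pi_i^{-1}I(V_i^\sigma<u)$, so that $\widehat S^\sigma(q^\sigma(t))=W^\sigma(e^{-t})$. Let $V^\sigma_{(k)}$ be the $k$th smallest of the $V_i^\sigma$. Define $\Omega$ as the event that, for both $\sigma$,
\begin{align}
&|W(u)-u|\le\omega(\nu u)/\nu\quad\text{for all }0<u<1,\label{eq:o1}\\
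&W(e^{-t})\le(t+1)^2e^{x+1-t}\quad\text{for all }t>0,\label{eq:o2}\\
&|k-NV_{(k)}|\le\omega(NV_{(k)})\quad\text{for all }k,\qquad V_{(1)}\ge e^{-x}/N.\label{eq:o3}
\end{align}

Apply Lemma \ref{lem:exp} at $u=\min(k/\nu,1)$ with $z=x+2\log k$, for $k=1,2,\dots$, and use the monotonicity of $W$ between these points. This gives \eqref{eq:o1} except with probability $2\zeta e^{-x}$, where $\zeta=\sum_kk^{-2}<1.65$. A census satisfies A3 with $\nu=N$. The same argument for a census, with $u\downarrow V_{(k)}$, gives the first part of \eqref{eq:o3} with the same exceptional probability. The second part fails with probability at most $e^{-x}$. Since $\EE W(u)=u$, Markov's inequality gives $W(e^{-j})\le(j+1)^2e^{x-j}$ for all integers $j\ge0$, except with probability $\zeta e^{-x}$, and this implies \eqref{eq:o2}. Altogether,
\[
\PP(\Omega^c)\le2(5\zeta+1)e^{-x}\le\alpha/2 .
\]

On $\Omega$, \eqref{eq:o1} and \eqref{eq:o2} give $l\le q\le r$. For $t_0\le s<s'<t$, concavity gives
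\[
q(t)\le q(s')+(t-s')\frac{q(s')-q(s)}{s'-s}.
\]
Hence $\lo q\le q\le\up q$, and both bounds are well defined and non-decreasing. By \eqref{eq:o3}, the $k$th largest $E_i^\sigma$ lies in $[\lo t_k,\up t_k]$, which proves the bounds on $Y_{(k)}$. The bounds on $L_N$ follow from $L_N(p)=(1+\int_p^1Q_N/\int_0^pQ_N)^{-1}$.
\end{proof}

\begin{lemma}
\label{lem:acc}
Assume A1--A3 and let $\rho(t)=e^{-(J-t)/3}$. There is $K_0\ge3\log8$, depending only on $\alpha$, such that the following hold on $\Omega$.
\begin{itemize}
\item[(a)] If $1/2\le t\le J-K_0$, then $l(t)\ge q(t-\rho(t))$ and $r(t)\le q(t+\rho(t))$.
\item[(b)] If $t_0<b\le J-K_0-2$ and $t\ge b+2$, then $\up q(t)\le q(b)+\{1+2\rho(b+2)\}(t-b)\dot q(b)$.
\item[(c)] Both $\lo t_k$ and $\up t_k$ are within $K_0k^{-1/3}$ of $\log(N/k)$.
\item[(d)] For large $\nu$, $\int_0^1(|\lo Q-Q|+|\up Q-Q|)\le C\nu^{-\epsilon}$, with constants depending only on $F$, $t_0$ and $\alpha$.
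\end{itemize}
\end{lemma}

\begin{proof}
(a) For $z\ge1$ we have $\omega(z)/z\le Cz^{-2/5}$. Write $\rho=\rho(t)\le1/8$. If $K_0$ is large, then $e^sw(s)\le\rho/4$ for $|s-t|\le\rho$. By \eqref{eq:o1},
\begin{align*}
\widehat S(q(t-\rho))&\ge e^{-t}e^{\rho}(1-\rho/4)>e^{-t}+w(t),\\
\widehat S(q(t+\rho))&\le e^{-t}e^{-\rho}(1+\rho/4)<e^{-t}-w(t).
\end{align*}
Since $\widehat S$ is non-increasing, (a) follows.

(b) Take $s=b+1$ and $s'=b+2$ in \eqref{eq:env}, and let $\rho=\rho(b+2)$. By (a) and concavity, $r(s')\le q(b)+(2+\rho)\dot q(b)$ and $r(s')-l(s)\le(1+2\rho)\dot q(b)$. These give (b).

(c) The value $z=Ne^{-t}$ at either endpoint satisfies $z\ge e^{-x}$ and $|k-z|\le\omega(z)$. If $z$ is large, then $|k/z-1|\le Cz^{-2/5}$. Otherwise $k$ and $|\log(z/k)|$ are bounded.

(d) In each half of $(0,1)$, let $e^{-t}$ be the distance from the corresponding endpoint. Then $Q$ becomes $g(t)=e^{\sigma q^\sigma(t)}$, the measure becomes $e^{-t}dt$, the rank from that end is $k=\lceil Ne^{-t}\rceil$, and $t\ge0.6$ for large $\nu$.

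If $t\le J/2$, then $k\ge\nu^{1/2}$. By (a) and (c), both bounds lie between $g(t-\Delta)$ and $g(t+\Delta)$, with $\Delta=C\nu^{-1/6}$. The function $g$ is monotone and $\int_0^\infty g(t)e^{-t}dt=\mu$, so a change of variables gives
\[
\int_{0.6}^\infty|g(t+\Delta)-g(t-\Delta)|e^{-t}dt=O(\Delta).
\]
Let $t>J/2$. For $\sigma=-$, $g(t)$ and both bounds are at most $C$, by (a), (c) and the monotonicity of $\lo q$. For $\sigma=+$ they are at most $Ce^{\gamma't}$, by (c) and by (b) with a fixed $b$ such that $\dot q^+(b)<\gamma'$. This range contributes $O(\nu^{-(1-\gamma')/2})$.
\end{proof}

From now on B1 is in force, so $\nu_h\ge c^3n$ and $T\le\tau/c$. Let $\Omega_h$ be the event $\Omega$ for population $h$. Put $K=K_0+\log(2/c)$ and
\[
\Gamma^\sigma(t)=\big\{\lo q_2^\sigma(t-K)-\sigma\log\mu_2\big\}-\big\{\up q_1^{\,\sigma}(t+K)-\sigma\log\mu_1\big\}.
\]

\begin{lemma}
\label{lem:red}
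Assume B1 and C1. Let $t_1>K+1$ be a constant, and let $g_N>0$ satisfy $n^\epsilon g_N\to\infty$ for every $\epsilon>0$. For all large $N$, the test \eqref{eq:test} declares dominance whenever $\Omega_1\cap\Omega_2$ occurs and $\Gamma^\sigma\ge g_N$ on $[t_1,T]$ for both $\sigma$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:acc}(d), $\lo L_1\to L_1$ and $\up L_2\to L_2$ uniformly. By C1, $\lo L_1\ge\up L_2$ on $[e^{-t_1},1-e^{-t_1}]$ for large $N$.

Let $u=e^{-t}\le e^{-t_1}$ and $k=\lceil N_hu\rceil$. Then $\log(N_h/k)$ is within $\log(2/c)$ of $\min(t,T)$. By Lemma \ref{lem:acc}(c), $\lo t_k$ and $\up t_k$ are within $K$ of $\min(t,T)$. The hypothesis therefore gives, for almost all such $u$,
\[
\frac{\lo Q_1(u)}{\mu_1}\ge e^{g_N}\frac{\up Q_2(u)}{\mu_2},\qquad
e^{g_N}\frac{\up Q_1(1-u)}{\mu_1}\le\frac{\lo Q_2(1-u)}{\mu_2}.
\]
By Lemma \ref{lem:acc}(d), the totals $\int_0^p\lo Q_1+\int_p^1\up Q_1$ and $\int_0^p\up Q_2+\int_p^1\lo Q_2$ equal $\mu_1$ and $\mu_2$ up to relative errors $O(n^{-\epsilon})=o(g_N)$, uniformly in $p$. Integrating the first inequality now gives $\lo L_1(p)\ge\up L_2(p)$ for $p\le e^{-t_1}$. Integrating the second gives $1-\lo L_1(p)\le1-\up L_2(p)$ for $p\ge1-e^{-t_1}$.
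\end{proof}

\subsection*{The characterization}

We first record a consequence of C2. For each $\sigma$, $\delta$ is eventually positive and $\dot q_1=o(\delta)$. Also, $\delta$ is locally Lipschitz with derivative at least $-\dot q_1$. So the derivative of $\log\delta$ has lower limit at least $0$. For a large constant $s_0$, this gives
\begin{equation}
\inf_{s_0\le s\le t}\delta(s)\ge e^{-o(t)}\qquad(t\to\infty).
\label{eq:subexp}
\end{equation}
Thus the separation of the tails outweighs the polynomially small errors in the means.

\begin{proof}[{\bf Proof of Proposition \ref{prop:general}(ii)}]
We verify the hypothesis of Lemma \ref{lem:red} on $\Omega_1\cap\Omega_2$, which has probability at least $1-\alpha$. Fix $\sigma$ and put $K'=K+K_0+3\log(1/c)$.

Let $t_1\le t\le\tau-K'$ and $s=t-K-1$. If $t_1$ is large, Lemma \ref{lem:acc}(a), concavity and C2 give
\[
\Gamma(t)\ge\tilde q_2(s)-\tilde q_1(s+2K+2)\ge\delta(s)-(2K+2)\dot q_1(s)\ge\delta(s)/2 .
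\]
By \eqref{eq:subexp}, this is at least $n^{-o(1)}$, uniformly in $t$.

Let $\tau-K'<t\le T$. Put $R=\log(eN/n)$ and $b=\tau-3\log R-K'-K-2$. Then $b\to\infty$, $T-b=O(R)$, and $\rho(b+2)\le1/R$ for the first population. Lemma \ref{lem:acc}(a) and monotonicity give $\lo q_2(t-K)\ge q_2(b)$. Lemma \ref{lem:acc}(b) gives
\[
\up q_1(t+K)\le q_1(b)+(1+2/R)(T+K-b)\dot q_1(b)\le q_1(b)+(T-b+C)\dot q_1(b).
\]
By \eqref{eq:suf}, $H^\sigma(b)-T-C\ge1$ for large $N$. Therefore
\[
\Gamma(t)\ge\dot q_1(b)\{H^\sigma(b)-T-C\}=\delta(b)\,\frac{H^\sigma(b)-T-C}{H^\sigma(b)-b}\ge\frac{\delta(b)}{T-b+C+1}.
\]
This is again at least $n^{-o(1)}$, by \eqref{eq:subexp}.
\end{proof}

The necessity part needs the fact that population averages fall on either side of their expectations.

\begin{lemma}
\label{lem:sign}
Let $F\in\cF$ and $\psi(y)=\psi_0(y)+dy$, with $\psi_0$ bounded and $d\ne0$. Suppose that $\psi(Y_i)$ is non-degenerate with mean zero, and that $R_N=o_p(\sqrt N)$. Then the probabilities that $\sum_{i\le N}\psi(Y_i)+R_N$ is positive, and that it is negative, both have positive limits.
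\end{lemma}

\begin{proof}
If $\gamma<1/2$, the variance is finite. If $\gamma\ge1/2$, the relation $q^+(t+s)-q^+(t)\to\gamma s$ shows that $1-F$ is regularly varying with index $-1/\gamma\in[-2,-1)$. In both cases $\psi(Y_i)$ is in the domain of attraction of a stable law with index in $(1,2]$; cf.\ \cite[Section XVII.5]{feller}. Thus $\sum_i\psi(Y_i)/c_N$ converges to a continuous law with mean zero, for constants with $\liminf c_N/\sqrt N>0$. Such a law charges both half-lines, and $R_N/c_N\to0$ in probability.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:general}(i)}]
If dominance can be established, then $\liminf\PP(\cD)\ge1-2\alpha$ for every $\alpha$, so $\PP(\cD)\to1$.

\smallskip
{\em Step 1: $\PP(\cD)\to1$ implies C1.} Consider one population, with finite population distribution function $F_N$. Fix $p\in(0,1)$ and let $\xi=Q(p)$. The concave function $y\mapsto N^{-1}\sum_i\min(Y_i,y)-(1-p)y$ has right derivative $p-F_N(y)$. It attains its maximum $\int_0^pQ_N$ at $Q_N(p)$. Its value at $\xi$ falls short of the maximum by at most $|Q_N(p)-\xi|\,|F_N(\xi)-p|$, which is $o_p(N^{-1/2})$ because $Q$ is continuous. Hence
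\[
N\up Y_N\{L_N(p)-L(p)\}=\sum_i\psi(Y_i)+o_p(\sqrt N),\qquad\psi(y)=\min(y,\xi)-(1-p)\xi-L(p)y .
\]
Lemma \ref{lem:sign} applies. By independence, the event $\{L_{N_1,1}(p)<L_1(p),\ L_{N_2,2}(p)>L_2(p)\}$ has probability bounded away from zero. If $L_1(p)\le L_2(p)$, then $\cD$ fails on this event.

\smallskip
{\em Step 2: C2.} Suppose that, for some $\sigma$ and $B\ge0$, $\delta(t)\le B\dot q_1(t)$ along a sequence $t\to\infty$. Take $N=\lceil e^t\rceil$, and straighten $F_1$ at $t$. Let $A_1$ be the event that one unit of the first population has $E_i^\sigma\in(t+2B+2,\,t+2B+3)$ and all the others have $E_i^\sigma\le t$. Let $A_2$ be the event that all units of the second population have $E_i^\sigma\le t-1$. Both probabilities are bounded away from zero. On $A_1$, the altered income $Y'$ of the special unit satisfies
\begin{equation}
\sigma\log(Y'/\mu_1)\ge\tilde q_1(t)+(B+1)\dot q_1(t)\ge\tilde q_2(t)+\dot q_1(t).
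\label{eq:special}
\end{equation}
On $A_2$, all units satisfy $\sigma\log(Y_{2,i}/\mu_2)\le\tilde q_2(t)-\dot q_2(t)$. So \eqref{eq:extremes} fails for the altered pair if, in addition,
\begin{equation}
\sigma\log(\up Y_{N_1,1}'/\mu_1)<\dot q_1(t),\qquad\sigma\log(\up Y_{N_2,2}/\mu_2)>-\dot q_2(t).
\label{eq:signs}
\end{equation}

We claim that the $h$th inequality in \eqref{eq:signs} has conditional probability, given $A_h$, bounded away from zero. Up to the order of the units, a population with the conditional law given $A_h$ is obtained from an unconditioned one as follows. Redraw each unit exceeding the threshold ($t$ or $t-1$) from the law conditioned not to exceed it. If $h=1$, then redraw the first unit from the law of the special unit. Only $O_p(1)$ units are touched. Their incomes, before and after, straightened or not, are $O_p(1)$ if $\sigma=-$ and $O_p(e^{q_h^+(t)})$ if $\sigma=+$. Here $e^{q_h^+(t)}=N^{\gamma_h+o(1)}$.

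If $\sigma=-$ or $\gamma_h=0$, the total changes by $o_p(\sqrt N)$. The claim then follows from Lemma \ref{lem:sign} with $\psi(y)=y-\mu_h$. If $\sigma=+$ and $\gamma_h>0$, the total changes by $o_p(N)$. The mean then converges to $\mu_h$, while $\dot q_h(t)\ge\gamma_h>0$, and the claim holds again.

Given the populations, the special unit is outside the sample with probability at least $c$, by B2. No other unit is altered. By \eqref{eq:subst}, dominance cannot be established, which is a contradiction.

\smallskip
{\em Step 3: condition \eqref{eq:nec}.} We may now use C2. Let $t=\log(2n/c^2)$, and suppose that $H^\sigma(t)\le T+B$ along a subsequence, for some $\sigma$ and $B\ge0$. Straighten $F_1$ and flatten $F_2$ at $t$.

Let $A_1$ be the event that exactly one unit of the first population has $E_i^\sigma>T+B+1$. Its probability has a positive limit. Given $A_1$, this unit is sampled with probability at most $1-c$. The expected number of other sampled units with $E_i^\sigma>t$ is at most $Ne^{-t}\cdot n/(cN)=c/2$. In the second population, the expected number of sampled units with $E_i^\sigma>t$ is at most $1/2$. So, with probability at least $c\,\PP(A_1)/4$, $A_1$ occurs and no sampled unit is altered.

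On $A_1$ the special unit has $E_i^\sigma\ge H^\sigma(t)+1>t$, and so $\sigma\log(Y'/\mu_1)\ge\tilde q_2(t)+\dot q_1(t)$. In the altered second population, $\max_i\sigma\log(Y_{2,i}'/\mu_2)\le\tilde q_2(t)+O_p(T/N)$. By \eqref{eq:subexp},
\[
\dot q_1(t)=\frac{\delta(t)}{H^\sigma(t)-t}\ge\frac{\delta(t)}{T+B}\ge n^{-o(1)} .
\]
This margin dominates both $T/N$ and the errors \eqref{eq:mean}. Hence \eqref{eq:extremes} fails for the altered populations on $A_1$, outside an event of vanishing probability. Again \eqref{eq:subst} gives a contradiction.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:main}}]
Necessity is contained in Proposition \ref{prop:general}(i). If $\liminf n/N>0$, the argument of $H$ in \eqref{eq:suf} is $\log N+O(1)$. So C2 implies \eqref{eq:suf}, and Proposition \ref{prop:general}(ii) applies.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:census}}]
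We have seen that $\PP(\cD)\to1$ is necessary, and that it implies C1. Suppose that C2 fails, and repeat Step 2 above without altering $F_1$. For large $t$, the hypothesis gives
\[
q_1(t+2B+2)-q_1(t)\ge(2B+2)\dot q_1(t+2B+2)\ge(B+1)\dot q_1(t).
\]
So \eqref{eq:special} holds for the actual income of the special unit. The argument for \eqref{eq:signs} is unchanged. Hence $\cD$ fails with probability bounded away from zero along a subsequence. Thus $\PP(\cD)\to1$ implies C2 as well, and Proposition \ref{prop:main} applies.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:power}}]
Fix $\sigma$. By P1, $q_h(t)=t/a_h+O(1)$ for $t\ge1$. Put $\lambda=1-\beta/a_2>0$ and $t_2=\tau/\lambda$. The relation $n/N^{(a_2-\beta)/a_1}\to\infty$ is equivalent to
\begin{equation}
t_2/a_2-T/a_1\to\infty .
\label{eq:reach}
\end{equation}

{\em Sufficiency.} Apply Lemma \ref{lem:acc}(b) with $b=\tau/2$. Then $\rho(b+2)$ and $\dot q_1(b)-1/a_1$ are $O(n^{-\epsilon})$, while $T=O(\tau)$. Using Lemma \ref{lem:acc}(a) for $t<b+2$, we obtain on $\Omega_1$
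\[
\up q_1(t)\le t/a_1+C,\qquad1\le t\le T+K .
\]
By \eqref{eq:reach} and $a_2<a_1$, we can choose $t_3=t_3(N)$ such that $t_3/a_2-T/a_1$, $t_2-t_3$ and $T-t_3$ all tend to infinity. By P2, a unit of the second population with $E_i^\sigma>j$ has inclusion probability at least $\pi_*=c\min\{1,(n/N)e^{\beta q_2(j)}\}$. In Lemma \ref{lem:exp}, with $u=e^{-j}$, we then have
\[
\nu_*u\ge\epsilon\min\{e^{T-j},\,e^{\lambda(t_2-j)}\}.
\]
Sum the second bound of that lemma over the integers $1\le j\le t_3$. With probability tending to one, $\widehat S_2(q_2(j))\ge e^{-j}/2$ for all of them. On this event, $l_2(t)\ge q_2(j)$ whenever $1\le j\le t_3$ and $e^{-j}/2>(t+1)^2e^{x+1-t}$. So, for $t$ larger than a constant,
\[
\lo q_2(t)\ge\min\{t-2\log(t+1),\,t_3\}/a_2-C .
\]
Consequently, for $t_1\le t\le T$,
\[
\Gamma(t)\ge\min\Big\{\frac{t-2\log(t+1)}{a_2}-\frac t{a_1},\ \frac{t_3}{a_2}-\frac T{a_1}\Big\}-C\ge1,
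\]
provided $t_1$ and $N$ are large. This holds for both $\sigma$. By Lemma \ref{lem:red}, the test declares dominance with probability at least $1-\alpha-o(1)$.

{\em Necessity.} Suppose that, for some $\sigma$, the left side of \eqref{eq:reach} is bounded above along a subsequence. Flatten $F_2$ at $t=t_2+B$. By P2, the expected number of sampled units that are altered is at most
\[
Cn\int_t^\infty e^{\beta s/a_2-s}\,ds=Ce^{-\lambda B}/\lambda ,
\]
which is at most $1/2$ for a large constant $B$. By \eqref{eq:mean}, the right side of \eqref{eq:extremes} for the altered population is at most $T/a_1+C+o_p(1)$. For every constant $B'$, the first population has $\max_iE_i^\sigma>T+B'$ with probability bounded away from zero, independently of the second. If $B'$ is large, the left side of \eqref{eq:extremes} is then at least $T/a_1+C+1-o_p(1)$. By \eqref{eq:subst}, dominance cannot be established.
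\end{proof}

\end{document}
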